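# A SHORT PROOF OF THE SEMIDEFINITE REPRESENTABILITY OF INTEGER POWER TRACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baes represented the function $\operatorname{tr}(X^k)$, for a nonzero integer $k$, by $\mathcal O(1+\log_2|k|)$ linear matrix inequalities of dimension $2n$. Here $X$ is an $n\times n$ positive semidefinite matrix, invertible if $k<0$. We observe that his constructions for positive and negative powers are a single recursion, and we prove it correct with one block row and column operation. The proof uses no dual problem, no eigenvalues and no scalar representation, and singular matrices need no separate treatment when $k>0$.

**Key words.** Semidefinite optimization, trace of a matrix power, congruence.

**AMS subject classifications.** 90C22, 15A45.

## 1. Introduction

A convex function can be handed to a semidefinite optimization solver once its epigraph has been described by linear matrix inequalities (LMIs). Ben-Tal and Nemirovski [2] give a calculus of such descriptions. This note gives a short proof for the compact description of power traces found by Baes [1].

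We write $\mathbf S^n$ for the space of real symmetric $n\times n$ matrices, and $P\succeq0$ (resp. $P\succ0$) when $P\in\mathbf S^n$ is positive semidefinite (resp. definite). By convention, $X^0=I$ for every $X\in \mathbf S^n$.

**DEFINITION 1.1.** *A function is* semidefinite representable (SDr) *if its epigraph is a projection of the solution set of finitely many LMIs and linear equations.*

Suppose that, at every point of its domain, $f$ is the attained minimum of a linear objective under such constraints, and that the constraints are infeasible elsewhere. Adding the inequality "objective $\le t$" then shows that $f$ is SDr.

We need only two facts about positive semidefinite matrices.

**(F1)** If $P\succeq0$, then $BPB^T\succeq0$ for every $B$ of compatible size. In particular, the diagonal blocks of $P$ are positive semidefinite. So is every power $P^{2q+a}=P^qP^aP^q$ with $q\in\mathbf Z$ and $a\in\{0,1\}$, provided that $P$ is invertible when $q<0$.

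**(F2)** If $P,Q\succeq0$, then $\operatorname{tr}(PQ)\ge0$. Indeed, Gaussian elimination gives $P=\sum_j d_jw_jw_j^T$ with $d_j\ge0$, so that $\operatorname{tr}(PQ)=\sum_j d_j\,w_j^TQw_j$.

## 2. Representation of the trace of an integer power

For a nonzero integer $k$, we consider

$$f_k(X):=\operatorname{tr}(X^k),\qquad\text{defined for } X\succeq0 \text{ if } k>0,\text{ and for } X\succ0 \text{ if } k<0 .$$

The general construction for symmetric functions of eigenvalues in [2, Section 4.2] needs a number of LMIs that grows with $n$. Baes [1, Propositions 2.1 and 2.2] reduced this to a number that is logarithmic in $|k|$ and independent of $n$. He treats the two signs of $k$ separately. For each sign he checks a primal point, puts the problem in standard form, derives its dual, and verifies a dual point.

A second route is the theorem of Sagnol [6], which turns a representation of a scalar convex function $g$ into one of $\operatorname{tr}g(X)$. Its method is to replace scalar variables by matrices and pass to an eigenbasis of $X$. (This description is from memory, and nothing below depends on it.) That route needs the spectral theorem, the transfer between scalar and matrix solutions, and a proof of the case $n=1$. Similar block inequalities represent the matrix-valued function $X^p$ in [3, 4]. Those results rest on operator monotonicity and are limited to rational $p\in[-1,2]$.

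We proceed by measuring each variable from its intended value, a power of $X$. In these coordinates, one row and column operation gives both the upper and the lower bound on the minimum. The operation is the classical one behind the Schur complement [5, Section 7.7], except that we take its multiplier from the intended solution instead of the unknown one.

**LEMMA 2.1.** *Let $q\in\mathbf Z$, $a\in\{0,1\}$ and $X,E,F\in\mathbf S^n$, with $X$ invertible if $q<0$. Then*

$$\begin{pmatrix}X^{2q+a}+E&X^{q+a}+F\\ X^{q+a}+F&X^a\end{pmatrix}\succeq0
\iff
\begin{pmatrix}E-X^qF-FX^q&F\\ F&X^a\end{pmatrix}\succeq0 .$$

*Proof.* Call these matrices $M$ and $M'$, and let $L:=\begin{pmatrix}I&-X^q\\0&I\end{pmatrix}$. Then

$$LML^T=\begin{pmatrix}E-X^qF&F\\ X^{q+a}+F&X^a\end{pmatrix}\begin{pmatrix}I&0\\-X^q&I\end{pmatrix}=M'.$$

As $L$ is invertible, (F1) gives both implications. ∎

The constraints, in the variables $X,X_0,X_1,\ldots\in\mathbf S^n$, are generated by halving the exponent and rounding up, whatever its sign.

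**ALGORITHM 2.1.**

> **Input:** a nonzero integer $k$. Set $i:=0$ and $m_0:=k$.
>
> **while** $m_i\notin\{0,1\}$ **do**
>
> > Write $m_i=2q_i+a_i$ with $q_i\in\mathbf Z$ and $a_i\in\{0,1\}$.
> >
> > Impose $\begin{pmatrix}X_i&X_{i+1}\\X_{i+1}&X^{a_i}\end{pmatrix}\succeq0$.
> >
> > Set $m_{i+1}:=q_i+a_i$, then $i:=i+1$.
>
> **end**
>
> Set $N:=i$ and impose $X_N=X^{m_N}$.

All the constraints are affine, because $a_i,m_N\in\{0,1\}$. Since $m_i=\lceil k/2^i\rceil$, they are exactly those of Baes:

- For $k>0$, the loop stops at $m_N=1$ with $N=\lceil\log_2k\rceil$. This is Algorithm 2.1 of [1].
- For $k<0$, it stops at $m_N=0$ with $N=\lfloor\log_2|k|\rfloor+1$. This is Algorithm 2.2 of [1], whose counter is $-m_i$. The closing constraint of that algorithm is our ordinary step from $-1$ to $0$, namely
$$\begin{pmatrix}X_{N-1}&I\\I&X\end{pmatrix}\succeq0. \tag{1}$$

The following statement therefore contains both propositions of [1].

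**PROPOSITION 2.1.** *Let $k$ be a nonzero integer and let $X\succeq0$, with $X\succ0$ if $k<0$. Then*

$$\operatorname{tr}(X^k)=\min\{\operatorname{tr}(X_0): X_0,\dots,X_N\in\mathbf S^n\text{ satisfy the constraints of Algorithm 2.1}\}.$$

*Proof.* If $k>0$, then $q_i\ge0$ and $1\le m_i\le k$, so no negative power occurs below. If $k<0$, all powers of $X$ exist.

Put $E_i:=X_i-X^{m_i}$. By Lemma 2.1, the constraints are equivalent to

$$E_N=0,\qquad
\begin{pmatrix}E_i-X^{q_i}E_{i+1}-E_{i+1}X^{q_i}&E_{i+1}\\E_{i+1}&X^{a_i}\end{pmatrix}\succeq0\quad(0\le i<N). \tag{2}$$

They hold when every $E_i$ is zero, so the value $\operatorname{tr}(X^k)$ is attained.

For an arbitrary solution, let $e_i:=\operatorname{tr}(X^{k-m_i}E_i)$. Apply (F2) to $X^{k-m_i}$ and the upper left block in (2), both positive semidefinite by (F1). Since $m_i-q_i=m_{i+1}$, this gives $e_i-2e_{i+1}\ge0$. Hence

$$\operatorname{tr}(X_0)-\operatorname{tr}(X^k)=e_0\ge2e_1\ge\dots\ge2^Ne_N=0. \qquad ∎$$

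It remains to enforce the domain of $f_k$. For $k>0$, we add the constraint $X\succeq0$. For $k<0$, inequality (1) already forces $X\succ0$. Indeed, it gives $X\succeq0$, and if $Xv=0$, then its quadratic form at $(v;-sv)$ equals $v^TX_{N-1}v-2s\,v^Tv$. This is nonnegative for all $s>0$ only if $v=0$.

Thus $f_k$ is SDr with $N$ inequalities of dimension $2n$, together with $X\succeq 0$ when $k>0$. Taking one copy of the constraints for each nonzero exponent that occurs, and adding the weighted objectives, represents every totally positive Laurent polynomial function, that is, every finite sum

$$f(X)=\sum_k c_k\operatorname{tr}(X^k),\qquad c_k\ge0 .$$

The domain is $X\succ0$ if a negative power occurs, and $X\succeq0$ otherwise.

**REMARK 2.1.** The construction and the result are due to Baes, and only the argument is offered as new. The two proofs are related: summing the inequalities $e_i-2e_{i+1}\ge0$ with weights $2^i$ amounts to using the multipliers

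$$2^i\begin{pmatrix}I\\-X^{q_i}\end{pmatrix}X^{k-m_i}\begin{pmatrix}I&-X^{q_i}\end{pmatrix},$$

which are the dual matrices of [1]. The change of variables (2) removes the need to form the dual problem, to factor these matrices, or to evaluate the dual objective. It also merges the two parities of $m_i$ and the two signs of $k$, and it avoids the half-integer powers used in [1]. The proof takes no root, limit or eigenvalue, so it holds unchanged over any ordered field, for instance over $\mathbf Q$, where symmetric matrices need not have an eigenbasis.
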